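# Nearly tight approximation bounds for weighted frugal coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weighted frugal coverage, one selects sets from a collection so as to maximize the weight of the covered elements plus the weight of the sets left out. The problem is equivalent to the maximization version of uncapacitated facility location, under the performance measure of Cornuéjols, Fisher and Nemhauser. Linear programming gives the ratio 0.828, and a recent MAX SAT algorithm gives 5/6. We determine the best possible ratio to within 0.004. For every ε > 0, a randomized polynomial-time algorithm achieves expected ratio 0.873 − ε, with arbitrary nonnegative weights and no bound on set sizes or element frequencies. Assuming the Unique Games Conjecture, every ratio above 0.87693… is NP-hard to achieve. The algorithm rounds a semidefinite program with a bell-shaped function, so the probability of missing an element has a closed form. The analysis needs no computer search.

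## 1 Introduction

An instance of *weighted frugal coverage* has elements $r$ with weights $w_r\ge0$ and sets $1,\dots,m$ with bonuses $b_i\ge0$. A subcollection $F$ has value

$$\sum_{r\text{ covered by }F}w_r+\sum_{i\notin F}b_i ,$$

and the goal is to maximize it. Huang and Svitkina [10] introduced the unit-weight case in their study of donation center location, and proved the ratio 0.731 for the greedy algorithm. Caragiannis, Kaklamanis and Kyropoulou [5] gave tight analyses of three combinatorial algorithms for that case. The best of them has ratio 75/86 ≈ 0.872, and they asked for techniques that go further.

The weighted problem is older. It is MAX SAT with positive clauses and negative unit clauses. Ageev and Sviridenko [1] showed that it captures the facility location problem of Cornuéjols, Fisher and Nemhauser [6]. They proved APX-hardness and obtained the ratio $2(\sqrt2-1)\approx0.828$, which equals the integrality gap of the natural linear program.

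To our knowledge, the only better bounds are those inherited from general MAX SAT: the ratio 5/6 of Deng [7], and a conjectured ratio of 0.8434 [3]. Known hardness results for MAX SAT, including the recent one of Brakensiek, Huang, Potechin and Zwick [4], use clauses of mixed signs and do not apply here.

**The results.** Let $\rho^*=0.87693\ldots$ be the real root of $243x^5+1024x=1024$.

- Weighted frugal coverage has a randomized $(0.873-\varepsilon)$-approximation algorithm (Theorem 6).
- Assuming the Unique Games Conjecture (UGC) [12], every ratio above $\rho^*$ is NP-hard to achieve, even when each element lies in at most five sets (Theorem 8).
- Both bounds carry over to facility location under the measure of [1, 6] (Corollary 9).

A proof of UGC has been announced in [14]; we keep it as an explicit hypothesis. We do not determine the exact threshold. The algorithm also slightly improves on 75/86 for unit weights, but the hardness result needs weights.

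**The techniques used.** We project semidefinite vectors on a Gaussian direction and then toss independent coins, as in the RPR² method of Feige and Langberg [8]. The coins depend on the marginals, as in Lewin, Livnat and Zwick [13]. Monotone rounding functions lead to Gaussian orthant probabilities, which are hard to estimate for long clauses. We use a bell-shaped function instead. The probability of missing an element is then given by a determinant and a quadratic form, however many sets contain it.

**The analysis technique.** A second-order cone constraint in the relaxation controls the determinant. We then prove a parameterized lemma: any four multipliers satisfying explicit inequalities reduce the analysis of an element to a configuration with equal marginals. The ratio follows by exhibiting multipliers, much as the bounds of [5] follow by exhibiting dual solutions.

**Outline.** Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the upper bound, Section 5 treats facility location, and Section 6 lists open problems.

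## 2 The Gaussian rounding algorithm

### 2.1 The relaxation

We discard elements that lie in no set. The variables $p_i$, $p_{ij}=p_{ji}$ and $c_r$ stand for choosing set $i$, choosing both $i$ and $j$, and covering $r$. Put $p_{ii}=p_i$. We maximize $\sum_r w_rc_r+\sum_i b_i(1-p_i)$ subject to

$$(p_{ij}-p_ip_j)_{i,j}\succeq0 \tag{1}$$

and the following constraints for each element $r$. In them, $i$ and $j$ range over the $k$ sets containing $r$, and $e=\sum_ip_i-c_r$:

$$0\le c_r\le1,\qquad e\ge0,\qquad \sum_{j\ne i}p_{ij}\le e\ \text{ for every }i, \tag{2}$$

$$\sum_{i\ne j}p_{ij}^2\le\frac{e}{k-1}\Big(2ke-\sum_{i\ne j}p_{ij}\Big)\qquad\text{if }k\ge2. \tag{3}$$

The sums in (3) are over ordered pairs. The last inequality in (2) is a case of Hunter's bound [11], which is also used in [7].

Consider an integral solution that chooses $N$ of these $k$ sets. Constraints (1) and (2) clearly hold. For $N\le1$, both sides of (3) vanish. For $N\ge2$ we have $e=N-1$, and (3) reduces to $(N-2)(N-k)\le0$. So the program is a relaxation.

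By a Schur complement, (1) is a linear matrix inequality, and it implies $0\le p_i\le1$. With $\bar e=e/(k-1)$, constraint (3) is the second-order cone constraint

$$\Big(\sum_{i\ne j}(p_{ij}+\bar e/2)^2\Big)^{1/2}\le\tfrac32\sqrt{k(k-1)}\;\bar e .$$

The program is strictly feasible (take $p_i=1/2$, $p_{ij}=c_r=1/4$). Its value is at least half the total weight. It can therefore be solved to any fixed relative accuracy in polynomial time.

### 2.2 The rounding

Fix

$$\rho=0.873,\qquad \nu=\tfrac38,\qquad \alpha(p)=0.19+1.2p,\qquad \ell(p)=\tfrac p{20}+1.8\big(p-\tfrac14\big)^2 .$$

Writing $v=p(1-p)$, define

$$A(p)=\rho(1-p)\sqrt{1+v/\nu}\;\exp\Big(\frac{\alpha(p)^2}{2(\nu+v)}\Big).$$

**Algorithm.** Solve the relaxation. Draw a centered Gaussian vector $X$ with covariance matrix (1). Given $X$, leave out each set $i$ independently with probability

$$A(p_i)\exp\Big(-\frac{(X_i+\alpha(p_i))^2}{2\nu}\Big),$$

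and choose all other sets.

The next lemma shows that these numbers are probabilities.

**Lemma 1.** *For $0\le p\le1$, we have $A(p)\le\exp(-\ell(p)/2)\le1$.*

*Proof.* Since $A(1)=0$, it suffices to prove for $p<1$ that

$$E(p):=-2\ln(\rho(1-p))-\ln(1+v/\nu)-\frac{\alpha(p)^2}{\nu+v}-\ell(p)\ge0 .$$

The function $\alpha^2/(\nu+v)$ is convex, being the square of an affine function divided by a positive concave one. Hence

$$E''\le\frac2{(1-p)^2}+\frac2{\nu+v}+\frac{(1-2p)^2}{(\nu+v)^2}-3.6 .$$

Bounding each term at its worse endpoint gives the values $K$ below.

| Interval | [0, .15] | [.15, .3] | [.3, .5] | [.5, .75] | [.75, .85] |
|---|---|---|---|---|---|
| Lower bound on $E$ at multiples of .05 | .0060 | .0021 | .0037 | .0110 | .039 |
| Upper bound $K$ on $E''$ | 12 | 6.5 | 8.5 | 33 | 92 |

Between consecutive grid points, $E$ falls at most $K(0.05)^2/8=K/3200$ below the smaller endpoint value. Thus $E\ge0$ on $[0,0.85]$.

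On $[0.85,1)$, convexity gives $\alpha^2/(\nu+v)+\ell\le6.22-17.4(1-p)$. Also $-2\ln x+17.4x\ge2+2\ln8.7$ for $x>0$. So $E\ge-2\ln\rho+2+2\ln8.7-6.22-\ln1.34>0$. ∎

For a centered Gaussian vector $X$ with covariance $C$, possibly singular, and a fixed vector $\mathbf a$,

$$\mathbb E\exp\Big(-\frac{|X+\mathbf a|^2}{2\nu}\Big)=\det(I+C/\nu)^{-1/2}\exp\Big(-\tfrac12\mathbf a^T(\nu I+C)^{-1}\mathbf a\Big).$$

This follows by diagonalizing $C$ and integrating each coordinate. Together with Lemma 1, it gives the following.

**Lemma 2.** *Set $i$ is left out with probability exactly $\rho(1-p_i)$. For an element, let $C$ be the principal submatrix of (1) on the sets containing it, and let $\mathbf a=(\alpha(p_i))_i$ on those sets. The element is uncovered with probability at most $\exp(-D/2)$, where*

$$D=\sum_i\ell(p_i)+\ln\det(I+C/\nu)+\mathbf a^T(\nu I+C)^{-1}\mathbf a .$$

## 3 The analysis

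Fix an element that lies in $k\ge2$ sets, and write $c=c_r$. We use the notation

$$S=\sum_ip_i,\quad p=S/k,\quad \tau=1-p,\quad T=S\tau,\quad \eta=1-c,\quad \alpha=\alpha(p),$$

$$\lambda=T+p-c=(S-1)\tau+\eta,\qquad H=\lambda^2+\frac{(c-p)^2}{k-1}.$$

### 3.1 The parameterized lemma

Let $q=(p_i)_i$ and $y=q-p\mathbf1$. Let $g_i=e-\sum_{j\ne i}p_{ij}$, which is nonnegative by (2), and let $\Gamma=\sum_ig_i$. Then $C\mathbf1=e\mathbf1+(1-S)q-g$. Since $y_i\ge-p$, we obtain

$$\mathbf1^TC\mathbf1=k\lambda-\Gamma,\qquad y^TC\mathbf1\le(1-S)|y|^2+p\Gamma. \tag{4}$$

Moreover,

$$\operatorname{tr}C=T-|y|^2,\qquad \sum_i\ell(p_i)=k\ell(p)+1.8|y|^2,\qquad \mathbf a=\alpha\mathbf1+1.2y. \tag{5}$$

Next we bound $\operatorname{tr}C^2$. Expanding the squared Frobenius norm of $C+qq^T$ gives

$$\operatorname{tr}C^2=|q|^2+\sum_{i\ne j}p_{ij}^2-2q^TCq-|q|^4 .$$

Constraint (3) says that $\sum_{i\ne j}p_{ij}^2\le e(ke+\Gamma)/(k-1)$. Substitute $q=p\mathbf1+y$, and use $|q|^4\ge k^2p^4+2kp^2|y|^2$ and the identity

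$$kp^2+\frac{ke^2}{k-1}-2kp^2\lambda-k^2p^4=H .$$

The result is

$$\operatorname{tr}C^2\le H+(1-2kp^2)|y|^2+\Big(\frac e{k-1}+2p^2\Big)\Gamma-4p\,y^TC\mathbf1-2y^TCy. \tag{6}$$

**Lemma 3.** *Let $a_1,a_2,z,u\ge0$ satisfy:*

(a) *$\ln(1+x/\nu)\ge a_1x-a_2x^2$ for all $x\ge0$;*

(b) *$u^2\le2a_2$ and $zu\ge2a_2p$;*

(c) *$z^2-2zup+2a_2p^2\ge a_2e/(k-1)$;*

(d) *$1.8+2.4u-\nu u^2-a_1-a_2+2a_2kp^2+2(zu-2a_2p)(S-1)\ge0$.*

*Then*

$$D\ge B:=k\ell(p)+a_1T-a_2H+2kz\alpha-kz^2(\nu+\lambda).$$

*Proof.* By (a), $\ln\det(I+C/\nu)\ge a_1\operatorname{tr}C-a_2\operatorname{tr}C^2$. For $\xi=z\mathbf1+uy$, we have

$$\mathbf a^T(\nu I+C)^{-1}\mathbf a\ge2\xi^T\mathbf a-\xi^T(\nu I+C)\xi .$$

Add these inequalities, and apply (5), (6) and the identity in (4):

$$\begin{aligned}D-B\ge{}&(1.8+2.4u-\nu u^2-a_1-a_2+2a_2kp^2)|y|^2+(2a_2-u^2)\,y^TCy\\&+\Big(z^2-2a_2p^2-\frac{a_2e}{k-1}\Big)\Gamma-2(zu-2a_2p)\,y^TC\mathbf1 .\end{aligned}$$

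By (b), we may drop the second term and apply the inequality in (4) to the last. The resulting coefficients of $\Gamma$ and $|y|^2$ are nonnegative by (c) and (d). ∎

To check (a), observe that $x/\ln(1+x/\nu)=\nu\int_0^1(1+x/\nu)^t\,dt$ is concave. Its reciprocal is therefore convex. The tangent to the reciprocal at $x=1/4$ gives

$$\ln(1+x/\nu)\ge2.486x-1.774x^2. \tag{7}$$

The tangent to the concave function at $x=9/8$ lies below $0.44+x/3$. Hence, for every real $n$,

$$\ln(1+x/\nu)\ge\frac{x}{0.44+x/3}\ge(2n-0.44n^2)x-\frac{n^2}3x^2. \tag{8}$$

We also need a cruder estimate. Let $\varphi(x)=\min\{1.8x,\ \ln(1+x/\nu)\}$. This function is concave and increasing, with slope at most 1.8.

**Lemma 4.** *For every real $z$,*

$$D\ge k\ell(p)+\varphi(T)+\frac{k\alpha^2}{\nu+\lambda}\ge k\ell(p)+\varphi(T)+2kz\alpha-kz^2(\nu+\lambda).$$

*Proof.* We have $\ln\det(I+C/\nu)\ge\ln(1+\operatorname{tr}C/\nu)\ge\varphi(T)-1.8|y|^2$. By (5), the term $\sum_i\ell(p_i)$ compensates for this loss. Cauchy–Schwarz and (4) bound the quadratic form below by $(k\alpha)^2/(k\nu+k\lambda)$. The second inequality completes a square. ∎

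### 3.2 The choice of multipliers

The approximation ratio comes from the following lemma.

**Lemma 5.** *Every element $r$ is covered with probability at least $\rho c_r$.*

*Proof.* Suppose some set containing the element has $c-p_i\le0.145$. That set is chosen with probability $1-\rho(1-p_i)\ge\rho c$, and we are done. This includes the case $k=1$. So assume $k\ge2$ and $c-p>0.145$.

By Lemma 2, it suffices to show that $D\ge h(c):=-2\ln(1-\rho c)$. The function $h$ is convex, with $h(0)=0$, $h(1/2)<1.15$, $h(0.8)<2.4$ and $h(1)<4.13$. It is therefore enough to prove

$$D\ge\begin{cases}2.3c&\text{if }c\le1/2,\\3c&\text{if }1/2\le c\le0.8,\\4.13-8.65\eta&\text{if }c\ge0.8.\end{cases} \tag{9}$$

We will use $S\ge c$ and the elementary inequalities $\alpha^2\ge p\tau$ and $\alpha^2\ge0.912p$.

**Case 1: $c\le1/2$.** Here $\tau\ge0.645$, so $T\ge0.645c$. Also $\nu+\lambda\le T+0.23$ and $k\alpha^2\ge T$. Lemma 4 gives

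$$D\ge\varphi(T)+\frac T{T+0.23}.$$

The right side is concave and increasing in $T$, and it vanishes at 0. It exceeds 1.16 at $T=0.3225$. Hence $D\ge2.32c$.

**Case 2: $c\ge1/2$ and $k=2$.** Put $t=S-1\ge-1/2$. Then $T=(1-t^2)/2\le1/2$, so $\varphi(T)\ge1.694T$. Lemma 4 expands to

$$D\ge1.122+3.16z-0.75z^2+(0.95+2.4z-z^2)t+(0.053+z^2)t^2-2z^2\eta .$$

Taking $z=2$ gives $D\ge4.25-8\eta$. Taking $z=5/4$ gives $D\ge3.11-3.125\eta\ge3c$. Together these imply (9).

**Case 3: $1/2\le c\le0.8$, $k\ge3$ and $S\le3/2$.** Apply Lemma 4 with $kz^2=2$. Since $2\sqrt{2k}\,\alpha\ge2.7\sqrt S$, we get $D\ge2c+J$, where

$$J=\varphi(S(1-p))+2.7\sqrt S-0.75-2S-2p(1-S).$$

We show that $J\ge\min\{S,0.8\}$, which is at least $c$. For fixed $S$, the function $J$ is concave in $p\in[0,S/3]$, so we check the two endpoints.

At $p=0$, it is concave in $S$ and exceeds 1 at both $S=1/2$ and $S=3/2$.

At $p=S/3$, writing $s=\sqrt S>0.7$, we have

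$$J-\varphi(S-S^2/3)=-0.05+\frac{s-1}{30}+\frac23(s-1)^2(s^2+2s-1)\ge-0.06 .$$

The function $\varphi(S-S^2/3)$ is concave and increasing on $[1/2,3/2]$. It exceeds 0.74 at $S=1/2$ and 0.94 at $S=0.8$. The claim follows.

**Case 4: $c\ge0.8$, $k\ge3$ and $S\le3/2$.** Apply Lemma 3 with $a_1=2.486$, $a_2=1.774$, $u=1.35$, and $z$ from the table. The last column is derived below.

| $k$ | $z$ | Lower bound on $B$ when $c=1$, $S=1+t$, $0\le t\le1/2$ |
|---|---|---|
| 3 | 1.58 | $4.135+0.37t+1.48t^2$ |
| 4 | 1.22 | $4.131-0.023t+0.28t^2$ |
| 5 | 0.95 | $4.170+0.17t-0.39t^2$ |
| ≥ 6 | $1.8/\sqrt k$ | $4.172+0.34t-0.82t^2$ |

Condition (a) is (7), and (b) holds because $kz\ge4.4$. The left side of (c) is at least $z^2(1-u^2/(2a_2))\ge0.486z^2$. This suffices because $(k-1)z^2\ge2.7$ and $e\le0.7$.

In (d), the first five terms sum to more than 0.096. The last two are nonnegative if $S\ge1$. For $0.8\le S<1$, they sum to

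$$\frac{2a_2S(2-S)}k-2zu(1-S)\ge\frac{3.4}k-0.54z .$$

This is positive for $k\le5$. For $k\ge6$ it equals $3.4/k-0.972/\sqrt k\ge-0.07$. So (d) holds.

Now regard $B=B(S,c)$ as an explicit function, with $k$ and the multipliers fixed. We bound it in three steps.

*Step 1: $c=1$.* Here

$$B=\frac S{20}+\frac{1.8}k\Big(S-\frac k4\Big)^2+a_1S\tau-a_2\tau^2\Big(t^2+\frac1{k-1}\Big)+2kz\alpha-kz^2(\nu+t\tau).$$

For $k\le5$, replace $\tau^2t^2$ by $(1-1/k)^2t^2$ and expand to get the table.

For $k\ge6$, first use $2kz\alpha\ge3.437\sqrt S\ge3.437(1+0.449t)$. The resulting expression increases with $k$, for three reasons:

- $(S-k/4)^2/k$ increases with $k$;
- $\tau^2/(k-1)$ decreases with $k$;
- $(a_1S-3.24t)\tau-a_2t^2\tau^2$ increases with $\tau=1-S/k$.

So we may set $k=6$ and expand as before. Every polynomial in the table is at least 4.13 on $[0,1/2]$.

*Step 2: $c=S\le1$.* On this segment, $H=p^2((1-S)^2+k-1)$ is at most its value at $S=1$. The derivative of the other terms of $B(S,S)$ with respect to $S$ is

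$$\ell'(p)+a_1(1-2p)+2.4z+z^2(2S-1)\le1.64+2.4z+z^2<8 .$$

Hence $B(S,S)\ge4.13-8(1-S)$.

*Step 3: $0.8\le c\le\min\{1,S\}$.* We have

$$\frac{\partial B}{\partial c}=kz^2+2a_2\Big(\tau\Big(S-1-\frac1{k-1}\Big)+\frac{k\eta}{k-1}\Big)\le kz^2+3.548\Big(0.7-\frac{0.8}{k-1}\Big)<8.65 .$$

Increase $c$ to $\min\{1,S\}$ and apply Step 1 or Step 2. This yields $B\ge4.13-8.65\eta$.

**Case 5: $c\ge1/2$ and $S\ge3/2$.** Put $\sigma=1/S\le2/3$. Apply Lemma 3 with

$$a_1=5.4\sigma-3.21\sigma^2,\qquad a_2=2.43\sigma^2,\qquad z=2\alpha\sigma,\qquad u=\sigma\max\{1.2,\ 2.43p/\alpha\}.$$

Condition (a) follows from (8) with $n=2.7\sigma$. Condition (b) follows from the definition of $u$ and $u\le1.75\sigma$.

For (c), note that $e/(k-1)\le p$ because $c\ge p$. Depending on which term attains the maximum in $u$, it suffices that

$$0.1444-1.518p+4.86p^2\ge0\qquad\text{or}\qquad0.1444-0.606p+0.9p^2\ge0 .$$

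Both discriminants are negative, so both inequalities always hold. Finally, the left side of (d) is at least $1.8-2.52\sigma+0.24\sigma^2>0$.

Put $\delta=p-1/4$. We have $\lambda^2\le(S-1)^2\tau^2+2\eta T$ and $(c-p)^2/(k-1)\le\tau^2/(k-1)\le p\tau\sigma$. Therefore

$$\begin{aligned}B\ge{}&\frac1{20\sigma}+1.8k\delta^2+\tau(5.4-3.21\sigma)-2.43\big(\tau^2(1-\sigma)^2+p\tau\sigma^3+2\eta\tau\sigma\big)\\&+4\alpha^2(1-\sigma)+\Big(\frac58-\eta\Big)\sigma\,\frac{4\alpha^2}p .\end{aligned}$$

By convexity, $4\alpha^2/p\ge3.8416+3.4496\delta$. After this substitution, the terms containing $\eta$ sum to $-\eta\sigma(7.4866-1.4104\delta)\ge-5.25\eta$. Expanding the others in $\delta$ gives

$$B+5.25\eta\ge\frac1{20\sigma}+d_0+d_1\delta+(1.8k+d_2)\delta^2,$$

where

$$\begin{aligned}d_0&=3.643525+1.76685\sigma-1.366875\sigma^2-0.455625\sigma^3,\\d_1&=2.949-6.628\sigma+3.645\sigma^2-1.215\sigma^3,\\d_2&=5.76(1-\sigma)-2.43(1-\sigma)^2+2.43\sigma^3\ge0 .\end{aligned}$$

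On $[0,2/3]$, the polynomial $d_1$ is decreasing and convex, so $-0.21\le d_1\le3-4.5\sigma$.

- If $\delta\ge0$, then $k\ge2$ gives $d_1\delta+1.8k\delta^2\ge-0.004$.
- If $\delta<0$, then $k>4/\sigma$, and so $d_1\delta+1.8k\delta^2\ge-\frac5{16}\sigma(1-1.5\sigma)^2$.

Subtracting both losses, we obtain

$$B+5.25\eta\ge\frac1{20\sigma}+\big(3.639+1.454\sigma-0.43\sigma^2-1.16\sigma^3\big).$$

The cubic is concave. Checking endpoints shows that it is at least $3.639+1.22\sigma$ on $[0,0.3]$, and at least $3.94+0.2\sigma$ on $[0.3,2/3]$. By the AM–GM inequality, the right side is thus at least

$$\min\{3.639+2\sqrt{0.061},\ 4.14\}>4.13 .$$

So $D\ge4.13-5.25\eta$, which implies (9) for $\eta\le1/2$. ∎

**Theorem 6.** *For every fixed $\varepsilon>0$, weighted frugal coverage has a randomized polynomial-time algorithm whose expected value is at least $0.873-\varepsilon$ times the optimum.*

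*Proof.* By Lemmas 2 and 5, rounding any feasible solution of the relaxation gives at least $\rho$ times its value in expectation. The term $\varepsilon$ absorbs the finite precision used in solving the program and in sampling. ∎

## 4 The upper bound

The *basic semidefinite relaxation* of a Boolean constraint satisfaction problem assigns to each constraint a distribution on the assignments of its variables. The first and second moments of these distributions must agree with one positive semidefinite moment matrix on all variables. The objective is the expected weight of satisfied constraints.

**Theorem 7 (Raghavendra [15]).** *Assume UGC, and let $\Lambda$ be a finite set of Boolean predicates. Suppose that some weighted instance of MAX CSP($\Lambda$) has optimum at most $\beta$ times the value of its basic semidefinite relaxation. Then, for every $\varepsilon>0$, approximating weighted MAX CSP($\Lambda$) within $\beta+\varepsilon$ is NP-hard.*

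Our gap instance uses pairwise independence, whose role in hardness is due to Austrin and Mossel [2]. Complete instances with local distributions of a similar shape appear in Halperin and Zwick [9] and in [4].

**Theorem 8.** *Assume UGC. For every $\varepsilon>0$, approximating weighted frugal coverage within $\rho^*+\varepsilon$ is NP-hard, even if every element lies in at most five sets.*

*Proof.* Let $\Lambda=\{x_1\vee\dots\vee x_5,\ \neg x\}$. Every instance of MAX CSP($\Lambda$) is a frugal coverage instance of the stated kind.

Put $\theta=3\rho^*/4$, so that $1-\theta^5=\rho^*$, and put $W=1/(5\theta^4)$. Take $m$ sets, each with bonus $1/m$. For every five of the sets, create an element of weight $W/\binom m5$ that lies in exactly those five.

Leaving out a fraction $x$ of the sets gives value $W(1-x^5)+x+O(1/m)$. The concave function $W(1-x^5)+x$ is maximized at $x=\theta$. Hence the optimum is at most

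$$W(1-\theta^5)+\theta+O(1/m)=\rho^*(W+3/4)+O(1/m).$$

For the relaxation, take the moment matrix of $m$ independent bits, each equal to 1 with probability 1/4. For each element, use the following local distribution: choose all five of its sets with probability 1/16, and choose each one alone with probability 3/16. Each set then has marginal 1/4, and each pair has joint probability 1/16, as required. The element is always covered, so the relaxation has value at least $W+3/4$.

Take $m$ large, approximate $W$ by a rational, and apply Theorem 7. ∎

## 5 Facility location

In the problem of [6], without a cardinality bound, facility $i$ has opening cost $b_i\ge0$ and earns $\pi_{ir}$ by serving client $r$. The goal is to maximize

$$Z(F)=\sum_r\max_{i\in F}\pi_{ir}-\sum_{i\in F}b_i$$

over nonempty $F$. Since $Z$ may be negative, performance is measured in [1, 6] by

$$\frac{Z(F)-Z_0}{Z^*-Z_0},\qquad Z_0=\sum_r\min_i\pi_{ir}-\sum_ib_i,$$

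where $Z^*$ is the optimum. We recall the correspondence of [1] for completeness.

**Corollary 9.** *Under this measure, facility location has a randomized polynomial-time algorithm with expected ratio $0.873-\varepsilon$. Assuming UGC, the ratio $\rho^*+\varepsilon$ is NP-hard to achieve. Both statements hold for every fixed $\varepsilon>0$.*

*Proof.* Let $\pi^0<\pi^1<\cdots$ be the distinct profits of client $r$. For each $t\ge1$, create an element of weight $\pi^t-\pi^{t-1}$ that lies in the sets $i$ with $\pi_{ir}\ge\pi^t$. The frugal coverage value of any nonempty $F$ is then $Z(F)-Z_0$.

To ensure a nonempty output, try each facility in turn: set its bonus to zero, run the algorithm, and add that facility to the result. The trial that uses a facility of an optimal solution achieves the claimed ratio.

Conversely, given a frugal coverage instance, let $\pi_{ir}=w_r$ if set $i$ contains $r$, and $\pi_{ir}=0$ otherwise. Add one free facility with zero profits. Then $Z-Z_0$ is the frugal coverage objective, and Theorem 8 applies. ∎

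## 6 Open problems

Under UGC, the approximation threshold of weighted frugal coverage lies between 0.873 and 0.87693…. Is it exactly $\rho^*$? Our analysis has the least slack on elements that lie in four sets, whereas the hard instance uses five. This suggests that a better rounding function may exist.

The unit-weight problem of [5, 10] is not covered by Theorem 8, and its threshold may be higher. It would also be interesting to know whether the closed form of Lemma 2 is useful for MAX SAT with clauses of mixed signs.
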